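# Mixed Integer Representations of the Unbounded *at_least* Predicate with Irrational Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1\le m<n$, the condition that at least $m$ of $n$ non-negative, unbounded variables equal $k$ has no mixed integer representation with rational coefficients. We show that with irrational coefficients a constant number of auxiliary general integer variables suffices, in addition to 0-1 and continuous variables, and we find the least number. It is $\min\{n-m+1,4\}$ when the original variables are integer. It is five when they are continuous and $n\ge3$, or six if the coefficients must lie in a quadratic field. Five also suffice for every finite union of polyhedra, whatever their number, dimension and recession cones. In each case the linear programming relaxation can be made to project onto the closed convex hull.

**Keywords:** Constraint Satisfaction, *at_least* Predicate, Integer programming, MIP representability, Irrational coefficients, Convex Hull.

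## 1. Introduction

In [13], Yan and Williams studied the convex hull of the predicate

$$at\_least_m\{x_1,x_2,\cdots,x_n\}=k, \tag{1}$$

which holds when $m$ or more of the $x_i$ equal $k$. Throughout, $k$ is a non-negative integer, $1\le m<n$, and $s=n-m$. Let $S$ be the set of non-negative integer solutions of (1), and $\tilde S$ the set of non-negative real solutions.

The pieces of these sets have different recession directions. Citing Jeroslow [7], Yan and Williams conclude that (1) has no mixed integer representation unless the variables are bounded above. This is correct if the coefficients are rational, and also if the auxiliary integer variables are bounded. We drop both assumptions and ask how many unbounded integer variables are then needed.

Let $F$ be a subfield of $\mathbb R$, of degree $d=\dim_{\mathbb Q}F$, possibly infinite. A *representation over $F$* of a set $X$ is a finite system of linear inequalities, with coefficients in $F$, whose solutions project onto $X$. Besides $x$, it may use continuous variables, 0-1 variables and *general integer variables*, which range over $\mathbb Z$. Let $g_F(X)$ be the least possible number of auxiliary general integer variables. For $S$, the $x_i$ are themselves declared integer and are not counted. A representation is *sharp* if its linear programming relaxation projects onto the closed convex hull of $X$.

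We prove that $g_F(S)=\min\{n-m+1,4\}$ when $d\ge4$, and we determine $g_F(\tilde S)$ for every $F$. We also show that $g_F(X)\le5$ for every finite union $X$ of polyhedra defined over $F$, provided $d\ge3$. The continuous predicate on three variables already attains this bound.

The sets with rational representations were characterized by Jeroslow and Lowe [8], and in another way by Basu et al. [4]. Lubin, Vielma and Zadik [10] represent unions with different recession cones by using nonlinear convex constraints. The use of an irrational constant goes back to Meyer [12], who identified functions that have a mixed integer model with such a constant but no rational model. More recently, irrational coefficients have been used to reduce the number of inequalities describing a finite set [1, 2].

We therefore claim no novelty for the single "switch" in (2) and (3) below. Repeating it, however, needs new general integer variables for every switch. To our knowledge, neither a bound independent of the number of switches nor the matching lower bounds were known.

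Section 2 shows the idea on small examples. Section 3 treats continuous variables, together with unions of polyhedra and nested predicates. Section 4 treats integer variables. Section 5 concludes.

## 2. Illustrative Examples

Take $at\_least_1\{x_1,x_2\}=2$, the first example of [13]. For integer $x_1,x_2$ it is represented by

$$\delta_1+\delta_2=1,\qquad x_i\ge2(1-\delta_i),\qquad 0\le\sqrt2\,(x_i-2)-z_i\le\delta_i, \tag{2}$$

with $\delta_i\in\{0,1\}$ and $z_i\in\mathbb Z$. If $\delta_i=0$, then $\sqrt2(x_i-2)$ is an integer, so $x_i=2$. If $\delta_i=1$, every $x_i\ge0$ is allowed.

For continuous $x_1,x_2$, we add integer variables $M_i$ and write

$$\delta_1+\delta_2=1,\qquad 2(1-\delta_i)\le x_i\le2+M_i,\qquad 0\le\sqrt2\,M_i-z_i\le\delta_i. \tag{3}$$

Any irrational number can replace $\sqrt2$, and any $k$ can replace 2. For (1), this method uses $n$ general integer variables in the integer case and $2n$ in the continuous case.

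Now take $at\_least_2\{x_1,x_2,x_3\}=2$ with continuous variables. Let $\alpha=\sqrt[3]2$, impose

$$\sum_i\delta_i=1,\qquad 0\le\rho_i\le\delta_i,\qquad u_i\ge0,\qquad 2(1-\delta_i)\le x_i\le2+u_i,$$

and require the five quantities

$$M=\sum_iu_i,\quad \sum_i(\alpha u_i-\rho_i),\quad \sum_i iu_i,\quad \sum_i\big(i^2u_i-i(\alpha u_i-\rho_i)\big),\quad \sum_ii^2(\alpha u_i-\rho_i)$$

to be integers. If $\delta_\tau=1$, Lemma 1 below gives $\sum_i iu_i=\tau M$ and $\sum_i i^2u_i=\tau^2M$. Hence $\sum_i(i-\tau)^2u_i=0$. So $u_\tau=M$, which may be arbitrarily large, and the other $u_i$ vanish. Thus one integer variable $M$ serves as the upper bound for all the alternatives.

## 3. Representation of Predicate "at_least" with Continuous Variables

The first lemma produces the products $\tau M$ and $\tau^2M$ from the products $\tau\rho$ and $\tau^2\rho$, where $\rho$ can be kept bounded.

**Lemma 1** Let $\tau$, $M$ and $\alpha M-\rho$ be integers, and let $a,b$ be real. If $1,\alpha,\alpha^2$ are linearly independent over $\mathbb Q$, then $(a,b)=(\tau M,\tau^2M)$ if and only if

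$$a,\qquad b-\alpha a+\tau\rho,\qquad \alpha b-\tau^2\rho \tag{4}$$

are integers. If $\alpha$ is only assumed irrational, the same holds with (4) replaced by

$$a,\qquad \alpha a-\tau\rho,\qquad b,\qquad \alpha b-\tau^2\rho. \tag{5}$$

**Proof:** Put $a'=a-\tau M$ and $b'=b-\tau^2M$. The numbers (4) differ by integers from $a'$, $b'-\alpha a'$ and $\alpha b'$. So they are integers when $a'=b'=0$. Conversely, if they are integers, then

$$a'\alpha^2+(b'-\alpha a')\alpha-(\alpha b')=0$$

is an integer relation among $\alpha^2,\alpha,1$. This gives $a'=b'=0$.

The numbers (5) differ by integers from $a',\alpha a',b',\alpha b'$. These are all integers exactly when $a'=b'=0$. □

To control $p$ switches independently, we need $2^p$ values of $\tau$. For $\delta\in\{0,1\}^p$, define integers

$$t_0=0,\qquad t_i=(2\delta_i-1)(2^{i-1}+t_{i-1}),\quad i=1,\cdots,p.$$

Write $t=(t_1,\cdots,t_p)$ and $\tau=t_p$. By induction,

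$$1\le|t_i|=2^{i-1}+t_{i-1}\le2^i-1,\qquad i=1,\cdots,p.$$

For $\lambda\in\mathbb R$ and $v\in\mathbb R^p$, with $v_0=0$, consider the inequalities

$$|v_i|\le2^{i-1}\lambda+v_{i-1},\qquad i=1,\cdots,p, \tag{6}$$

and the linear form $\varphi(\lambda,v)=\sum_{i=1}^p(4^{i-1}\lambda+2^iv_{i-1})$.

System (6) is the cone over a Klee–Minty cube, and the next lemma places its vertices on a parabola. Projections of this kind are known (see [5] and [6]). We include the short proof.

**Lemma 2** Let $\lambda\ge0$. Then $v$ satisfies (6), $v_p=\tau\lambda$ and $\varphi(\lambda,v)=\tau^2\lambda$ if and only if $v=\lambda t$.

**Proof:** If $\lambda=0$, then (6) forces $v=0$ and the claim holds. Let $\lambda>0$. By telescoping,

$$\lambda\varphi(\lambda,v)-v_p^2=\sum_{i=1}^p\big[(2^{i-1}\lambda+v_{i-1})^2-v_i^2\big].$$

For $v=\lambda t$, (6) holds with equality. So the right side vanishes and $\varphi(\lambda,v)=\tau^2\lambda$.

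Conversely, the three conditions make the left side zero and every bracket non-negative. Hence $v_{i-1}=|v_i|-2^{i-1}\lambda$ for all $i$. Working down from $v_p=\lambda t_p$ gives $v=\lambda t$. □

**Lemma 3** Let $d\ge2$. There is a system over $F$ with $O(p)$ constraints and variables, including 0-1 variables $\delta_1,\cdots,\delta_p$ and continuous variables $u_1,\cdots,u_p$, with the following properties.

(i) Its general integer variables are $M$ and four others if $d\ge3$, or $M$ and five others if $d=2$.

(ii) It has a solution for every $\delta\in\{0,1\}^p$ and every integer $M\ge0$.

(iii) In every solution, $u_i=0$ if $\delta_i=0$, and $u_i\ge M\ge0$ if $\delta_i=1$.

**Proof:** Take continuous variables $\rho\in[0,1]$ and $w\in\mathbb R^p$, with $w_0=0$, and impose

$$|w_i-2^{i-1}\rho-w_{i-1}|\le2^{i+1}(1-\delta_i),\qquad |w_i+2^{i-1}\rho+w_{i-1}|\le2^{i+1}\delta_i.$$

For given $\delta$ and $\rho$, the unique solution is $w=\rho t$. By Lemma 2, $w_p=\tau\rho$ and $\varphi(\rho,w)=\tau^2\rho$.

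Next take continuous $v\in\mathbb R^p$, impose (6) with $\lambda=M$, and set

$$u_i=2^{i-1}M+v_{i-1}+v_i.$$

The first inequality of (6) gives $M\ge0$.

If $d\ge3$, choose $\alpha\in F$ with $1,\alpha,\alpha^2$ linearly independent over $\mathbb Q$. A transcendental element will do, and if $F$ has none, the primitive element theorem supplies $\alpha$. With integer variables $z_1,\cdots,z_4$, impose

$$
\begin{aligned}
\alpha M-\rho&=z_1, & \varphi(M,v)-\alpha v_p+w_p&=z_3,\\
v_p&=z_2, & \alpha\varphi(M,v)-\varphi(\rho,w)&=z_4.
\end{aligned}\tag{7}
$$

The equation for $z_1$ can be met for every $M$. Given it, Lemma 1 shows that the other three can be met exactly when $v_p=\tau M$ and $\varphi(M,v)=\tau^2M$. By Lemma 2, these conditions and (6) hold exactly when $v=Mt$. Then $u_i=2\delta_i|t_i|M$, which proves (ii) and (iii).

If $d=2$, take any irrational $\alpha\in F$ and use (5) in place of (4). □

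This system lets each $u_i$ take the place of a "big-$M$" constant. In the spirit of McKinnon and Williams [11], call a condition *nested* if it is built from non-strict linear inequalities by repeated use of "at least so many of these conditions hold".

**Theorem 1** Let $d\ge2$. Each of the following sets has a representation over $F$ with at most five general integer variables if $d\ge3$, and at most six if $d=2$.

(a) Any finite union of polyhedra defined over $F$. The representation can be chosen sharp.

(b) The solution set of any nested condition with coefficients in $F$. The number of constraints is linear in the number of inequalities and predicates in the condition.

**Proof:** (a) Let the non-empty polyhedra be $\{x:A_ix\le b_i\}$, $i=1,\cdots,p$. Take the system of Balas [3],

$$x=\sum_ix^i,\qquad A_ix^i\le\delta_ib_i,\qquad \sum_i\delta_i=1.$$

Add the system of Lemma 3 and the constraints $|x^i_j|\le u_i$ for all $i,j$. If $\delta_i=1$, all other $x^l$ vanish, so $x$ lies in the $i$th polyhedron. Every point of that polyhedron is obtained by taking $M$ large.

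Let $cx\le c_0$ be valid for the union. In the relaxation, $cx^i\le\delta_ic_0$ for every $i$. (For $\delta_i=0$, this holds because $x^i$ is a recession direction of the $i$th polyhedron.) Hence $cx\le c_0$. The projection of the relaxation is a polyhedron containing the union, so it equals the closed convex hull.

(b) Replace the $i$th inequality $f_i(x)\le0$ by $f_i(x)\le u_i$, and give it the truth variable $1-\delta_i$. Give each predicate, with threshold $m'$ say, a 0-1 truth variable $y$. Require $m'y$ to be at most the sum of the truth variables of its arguments, and fix the outermost truth variable at 1.

By induction, a condition holds whenever its truth variable is 1. Conversely, every solution $x$ is obtained from the actual truth values and a large $M$. □

For (1) itself, it suffices to add to the system of Lemma 3, with $p=n$, the constraints $x_i\le k+u_i$ and

$$\sum_i\delta_i=s,\qquad x_i\ge k(1-\delta_i),\quad i=1,\cdots,n. \tag{8}$$

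Any representation of $S$ or $\tilde S$ that contains (8), with $0\le\delta_i\le1$, is sharp. Indeed, in the relaxation $x$ dominates a convex combination of points with $m$ coordinates equal to $k$ and the rest zero. These points lie in $S$. Since $m<n$, every unit vector $e_i$ is a recession direction of the closed convex hull.

We turn to lower bounds. A linear or affine subspace is *rational* if it is defined by rational equations. Following an irrational ray to reach further integer points is a standard device (see for example [9]). We need it in the following form.

**Lemma 4** Let $V\subseteq\mathbb R^g$ be a rational subspace and let $\zeta\in V+\mathbb Q^g$. For every $\varepsilon>0$ there are a positive integer $N$, divisible by any prescribed positive integer, and a vector $v\in V$ with $\|v\|<\varepsilon$, such that $N\zeta+v\in\mathbb Z^g$.

**Proof:** Write $\zeta=q+\sum_j\gamma_jb_j$, where $q$ is rational and the $b_j$ are integer vectors spanning $V$. Take a positive multiple $N_0$ of the prescribed integer such that $N_0q$ is integral. By Dirichlet's simultaneous approximation theorem, some positive multiple $N$ of $N_0$ makes all $N\gamma_j$ as close to integers $n_j$ as we wish. Put $v=\sum_j(n_j-N\gamma_j)b_j$. □

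**Lemma 5** Let $P\subseteq\mathbb R^a\times\mathbb R^b$ be a polyhedron defined over $F$, and let $Y=P\cap(\mathbb R^a\times\mathbb Z^b)$. Then $Y$ is covered by finitely many polyhedra $Q\subseteq P$, defined over $F$, each with the following properties. The relative interior of $Q$ contains a point of $Y$, and the projection of $\operatorname{aff}Q$ to $\mathbb R^b$ is rational.

**Proof:** For each face $G$ of $P$ whose relative interior meets $Y$, let $Y_G$ be this intersection. Let $A$ be the affine hull of the projection of $Y_G$ to $\mathbb R^b$, which is rational. Put $Q=G\cap(\mathbb R^a\times A)$. Then $Y_G$ lies in the relative interior of $Q$, and $\operatorname{aff}Q$ projects onto $A$. The sets $Y_G$ cover $Y$. □

Consider any representation of $S$ or $\tilde S$ with general integer variables $z\in\mathbb Z^g$. Add $x\ge0$, and remove the continuous auxiliary variables by Fourier–Motzkin elimination. Each assignment $\delta$ of the 0-1 variables leaves a polyhedron $P_\delta$ in the variables $(x,z)$, defined over $F$. Only the right-hand sides depend on $\delta$. Hence all non-empty $P_\delta$ have the same recession cone

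$$C\subseteq\mathbb R^n_+\times\mathbb R^g.$$

Write $e_T=\sum_{i\in T}e_i$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 6** Take a representation of $\tilde S$ over $F$, and a set $T\subseteq\{1,\cdots,n\}$ with $|T|=s$. There are a rational subspace $L\subseteq\mathbb R^g$ and a vector $r\in L\cap F^g$ such that $(e_T,r)\in C$ and

$$(\xi,\zeta)\in C,\quad \zeta\in L+\mathbb Q^g\quad\Longrightarrow\quad \xi_j=0\ \text{ for all }j\notin T. \tag{9}$$

**Proof:** The points $x(\lambda)=k\mathbf 1+\lambda e_T$, $\lambda\ge1$, lie in $\tilde S$. Apply Lemma 5 to each polyhedron

$$\{(\lambda,z):\lambda\ge1,\ (x(\lambda),z)\in P_\delta\}.$$

On one of the resulting polyhedra $Q$, the coordinate $\lambda$ is unbounded. So $Q$ has a recession direction $(1,r)$ with $r\in F^g$, and $(e_T,r)\in C$. Let $L$ be the linear space parallel to the $z$-projection of $\operatorname{aff}Q$. It is rational and contains $r$.

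Take $(\lambda^\circ,z^\circ)$ in the relative interior of $Q$ with $z^\circ$ integral. For every sufficiently small $v\in L$ there is $\lambda\ge1$ with $(\lambda,z^\circ+v)\in Q$. Given $(\xi,\zeta)$ as in (9), choose $N$ and such a $v$ by Lemma 4. Then

$$(x(\lambda)+N\xi,\ z^\circ+v+N\zeta)$$

is feasible, so $x(\lambda)+N\xi\in\tilde S$. Its $s$ coordinates in $T$ exceed $k$. Hence the other $m$ coordinates equal $k$, which proves (9). □

**Lemma 7** Suppose $\tilde S$ has a representation over $F$ with $g$ general integer variables. Then $d\ge2$ and $g\ge4$. If $n\ge3$, then $g\ge5$. If $n\ge3$ and $d=2$, then $g\ge6$.

**Proof:** Choose distinct sets $T_j$ of size $s$, two of them if $n=2$ and three if $n\ge3$. Let $L_j,r_j$ be given by Lemma 6. No $T_l$ is contained in another $T_j$. So (9) gives, for each $j$,

$$\sum_{l\ne j}\mu_lr_l\notin L_j+\mathbb Q^g\quad\text{whenever the }\mu_l\ge0\text{ are not all zero}. \tag{10}$$

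In particular, no positive multiple of $r_l$ is rational. Hence $d\ge2$ and $\dim L_l\ge2$.

Let $l\neq j$. If $\dim(L_j+L_l)\le\dim L_j+1$, then $r_l\in L_j+\mathbb Rq$ for a rational vector $q$. A positive multiple of $r_l$ then lies in $L_j+\mathbb Q^g$, contrary to (10). Thus

$$g\ge\dim(L_j+L_l)\ge\dim L_j+2\ge4.$$

Now let $n\ge3$ and suppose $g=4$. Then $L_1,L_2,L_3$ are planes, and any two of them span $\mathbb R^4$. If $r_2,r_3$ were independent modulo $L_1$, the set $L_1+\{\mu_2r_2+\mu_3r_3:\mu_2,\mu_3>0\}$ would be open. It would contain a rational point, contrary to (10). So they are dependent modulo $L_1$, and (10) fixes the signs:

$$\mu_2r_2+\mu_3r_3\in L_1\quad\text{for some }\mu_2,\mu_3\text{ with }\mu_2\mu_3<0. \tag{11}$$

The same holds with the indices permuted.

Let $W$ be the span of $r_1,r_2,r_3$. If $\dim W=3$, then $r_1$ and the vector in (11) are independent, so $L_1\subseteq W$. Likewise $L_2\subseteq W$, which contradicts $L_1+L_2=\mathbb R^4$.

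Hence $\dim W=2$ and $W\cap L_j=\mathbb Rr_j$ for each $j$. Up to scaling there is a unique linear relation among $r_1,r_2,r_3$. By (11) and its permutations, every two of its three coefficients have opposite signs. This is impossible, so $g\ge5$.

Finally let $n\ge3$, $d=2$ and $g\le5$. The $\mathbb Q$-linear map $\mu\mapsto\sum_j\mu_jr_j$ from $F^3$ to $F^g/\mathbb Q^g$ goes from dimension 6 to dimension $g$. So $\sum_j\mu_jr_j$ is rational for some $\mu\ne0$. After renumbering and possibly negating $\mu$, we may assume that $\mu_2,\mu_3\ge0$ are not both zero. Then $\mu_2r_2+\mu_3r_3\in L_1+\mathbb Q^g$, contrary to (10). □

Formulation (3), Lemma 3 with (8), and Lemma 7 together give the following.

**Theorem 2** For $1\le m<n$, the set $\tilde S$ has no representation over $\mathbb Q$. For $d\ge2$,

$$g_F(\tilde S)=\begin{cases}4, & n=2,\\ 5, & n\ge3,\ d\ge3,\\ 6, & n\ge3,\ d=2.\end{cases}$$

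The minimum is attained by a sharp representation with $O(n)$ constraints. In particular, the numbers five and six in Theorem 1 cannot be lowered. □

## 4. Representation of Predicate "at_least" with Integer Variables

We now consider $S$, the set studied in [13]. The integrality of $x$ can replace some auxiliary variables, so the lower bound needs a different argument.

**Lemma 8** The set $S$ has a sharp representation over $F$ with

(a) four general integer variables and $O(n)$ constraints, if $d\ge3$;

(b) $s+1$ general integer variables, if $d\ge s+2$.

**Proof:** (a) In the representation given by Lemma 3, (8) and $x_i\le k+u_i$, substitute $M=\sum_ix_i$. This is a non-negative integer, and $u_i\ge M\ge x_i$ whenever $\delta_i=1$.

(b) Choose $\beta_0,\cdots,\beta_s\in F$ such that $1,\beta_0,\cdots,\beta_s$ are linearly independent over $\mathbb Q$. Put

$$\gamma_i=\sum_{h=0}^s\beta_hi^h,\qquad f_l(x)=\sum_{i=1}^n\gamma_i\,i^l(x_i-k).$$

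For each $T$ of size $s$, define integers $c_{T,l}$ by

$$p_T(y)=\prod_{i\in T}(y-i)=y^s+\sum_{l=0}^{s-1}c_{T,l}\,y^l.$$

Take 0-1 variables $\eta_T$ with $\sum_T\eta_T=1$, and continuous variables $0\le\rho_{T,l}\le\eta_T$. Impose (8) with $\delta_i=\sum_{T\ni i}\eta_T$. With integer variables $z_0,\cdots,z_s$, also impose

$$f_l(x)-\sum_T\rho_{T,l}=z_l\quad(0\le l<s),\qquad f_s(x)+\sum_T\sum_{l<s}c_{T,l}\,\rho_{T,l}=z_s.$$

Let $\eta_T=1$. The first $s$ equations can always be met. Given them, the last is equivalent to

$$\sum_i\gamma_i\,p_T(i)(x_i-k)=z_s+\sum_{l<s}c_{T,l}\,z_l.$$

So it can be met exactly when the left side is an integer. This is so if $x_i=k$ for all $i\notin T$.

Conversely, suppose the left side is an integer. Then the coefficient of each $\beta_h$ vanishes, that is, $\sum_ii^hp_T(i)(x_i-k)=0$ for $h=0,\cdots,s$. As in the usual proof that cyclic polytopes are neighbourly, we combine these to get

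$$\sum_ip_T(i)^2(x_i-k)=0.$$

The terms with $i\in T$ vanish. For $i\notin T$ we have $p_T(i)\ne0$, and $x_i\ge k$ by (8). Hence $x_i=k$ for all $i\notin T$.

Both representations contain (8), so they are sharp. □

For the lower bound, take $m=1$ and a representation of $S$ over $\mathbb R$, with cone $C$ as in Section 3. Say that a rational subspace $V\subseteq\mathbb R^g$ *blocks* the index $j$ if

$$(\xi,\zeta)\in C,\quad \xi\in\mathbb Q^n,\quad \zeta\in V+\mathbb Q^g\quad\Longrightarrow\quad\xi_j=0.$$

**Lemma 9** Let $m=1$ and $i\ne j$. There are a rational subspace $V_{ij}$ that blocks $j$, and a rational basis of $\{\xi:\xi_j=0\}$ containing $e_i$, with the following property. For each basis vector $\xi$, there is $\zeta\in V_{ij}+\mathbb Q^g$ with $(\xi,\zeta)\in C$.

**Proof:** Apply Lemma 5, with all coordinates integer, to the polyhedra

$$P_\delta\cap\{x_j=k,\ x_l\ge k+1\text{ for }l\ne j\}.$$

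For each resulting $Q$, let $D_Q$ be the recession cone of its $x$-projection. Since $Q$ is a polyhedron, $D_Q$ is also the projection of the recession cone of $Q$. It lies in $O=\{\xi\ge0:\xi_j=0\}$.

For integral $\xi\in O$, the points $(k+1)\mathbf 1-e_j+N\xi$, $N=1,2,\cdots$, belong to $S$. Infinitely many lie in the projection of a single $Q$, so $\xi\in D_Q$. Thus the finitely many closed cones $D_Q$ cover $O$. Those of dimension $n-1$ already cover $O$, because the others are nowhere dense in it.

Choose $Q$ with $\dim D_Q=n-1$ and $e_i\in D_Q$. Then $D_Q$ contains a rational basis of $\{\xi:\xi_j=0\}$ that includes $e_i$. Let $\Lambda$ be the rational linear space parallel to $\operatorname{aff}Q$, and put

$$V_{ij}=\{v:(0,v)\in\Lambda\}.$$

Each basis vector $\xi$ lifts to a recession direction $(\xi,\zeta)$ of $Q$, which lies in $C\cap\Lambda$. As $\Lambda$ and $\xi$ are rational, $\Lambda$ also contains a rational vector $(\xi,q)$. So $\zeta\in V_{ij}+q$.

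It remains to show that $V_{ij}$ blocks $j$. Let $(x^\circ,z^\circ)$ be an integer point in the relative interior of $Q$. Then $(x^\circ,z^\circ+v)\in Q$ for all small $v\in V_{ij}$. Let $(\xi,\zeta)\in C$, with $\xi$ rational and $\zeta\in V_{ij}+\mathbb Q^g$. Lemma 4 gives $N$ and $v$ such that $(x^\circ+N\xi,\ z^\circ+v+N\zeta)$ is an integer point of $P_\delta$. Every coordinate of $x^\circ+N\xi$ other than the $j$th exceeds $k$. Hence the $j$th equals $k$, and $\xi_j=0$. □

**Lemma 10** If $m=1$ and $2\le n\le4$, then $g_{\mathbb R}(S)\ge n$.

**Proof:** Suppose not. After adding variables fixed at zero, we may assume $g=n-1\le3$. Put

$$C(\xi)=\{\zeta:(\xi,\zeta)\in C\},\qquad U=\{\zeta:(0,\zeta)\in\operatorname{span}C\}.$$

By Lemma 9 we can choose $\theta_l\in C(e_l)$ for each $l$. Then $C(\xi)\subseteq\sum_l\xi_l\theta_l+U$. The cone $C$ projects onto $\mathbb R^n_+$, so some relative interior point of $C$ projects to $\mathbf 1$. Hence $C(\mathbf 1)$ has non-empty interior in $\sum_l\theta_l+U$.

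We record four facts.

(A) *$C$ contains no rational vector $(\xi,\zeta)$ with $\xi\ne0$.* This holds because every index is blocked by some subspace. By Lemma 9, it follows that $V_{ij}\ne\{0\}$.

(B) *Subspaces $V_{ij}$ with different second indices are different.* Indeed, the basis in Lemma 9 shows that $V_{ij}$ blocks no index other than $j$.

(C) *$\theta_l\in V_{ij}+U+\mathbb Q^g$ for $l\ne j$.* This follows by writing $e_l$ as a rational combination of that basis.

(D) *If $V_{ij}+U$ is rational, then $\theta_j\notin V_{ij}+U+\mathbb Q^g$.* Otherwise, by (C), the affine space $\sum_l\theta_l+U+V_{ij}$ is rational. The set $C(\mathbf 1)+V_{ij}$ has non-empty interior in it, and so contains a rational point. Thus $C(\mathbf 1)$ meets $V_{ij}+\mathbb Q^g$, although $V_{ij}$ blocks $j$.

In particular, (D) gives $V_{ij}+U\ne\mathbb R^g$. Since $g\le3$, there are three cases.

*Case 1: $U$ is rational.* For each $j$, fix some $i\ne j$. By (D), there is a rational linear form $c_j$ that vanishes on $V_{ij}+U$ and has $c_j(\theta_j)\notin\mathbb Q$. By (C), $c_j(\theta_l)\in\mathbb Q$ for $l\ne j$. Evaluating a rational relation among the $c_j$ at each $\theta_l$ shows that all its coefficients vanish. Hence $g\ge n$, a contradiction.

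*Case 2: $U$ is a hyperplane that is not rational.* Then every $V_{ij}$ lies in $U$. The rational vectors of $U$ span a space of dimension at most $g-2\le1$. So $U$ cannot contain two different non-zero rational subspaces. This contradicts (A) and (B).

*Case 3: $g=3$, $n=4$, and $U$ is a line that is not rational.* Every $V_{ij}+U$ is now a plane. At most one rational plane contains $U$. By (C) and (D), that plane can equal $V_{ij}+U$ for at most one value of $j$. Renumber so that this does not happen for $j=1,2,3$.

For these three indices, write $V_j=V_{4j}$. The plane $V_j+U$ is not rational. Therefore

$$V_j\text{ is a line, and every rational vector of }V_j+U\text{ lies in }V_j. \tag{12}$$

By Lemma 9, choose $\zeta_j\in C(e_4)\cap(V_j+\mathbb Q^3)$. For distinct rational lines $V_j,V_l$ we have $(V_j+\mathbb Q^3)\cap(V_l+\mathbb Q^3)=\mathbb Q^3$. So (A) and (B) show that $\zeta_1,\zeta_2,\zeta_3$ are distinct. They lie on the line $\theta_4+U$. Renumber the indices $1,2,3$ so that $\zeta_2$ lies strictly between $\zeta_1$ and $\zeta_3$.

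Regard

$$\Gamma=U+\mathbb Q^3,\qquad E=(V_1+\Gamma)\cap(V_3+\Gamma)$$

as vector spaces over $\mathbb Q$. By (C), both $\theta_2$ and $\theta_4$ lie in $E$. We claim that $\theta_4$ spans $E/\Gamma$.

First, $\theta_4\notin\Gamma$. Otherwise $\zeta_1=u+q=v+q'$ with $u\in U$, $v\in V_1$ and $q,q'$ rational. Then $v-u$ is rational, so it lies in $V_1$ by (12). Thus $u\in U\cap V_1=\{0\}$, and $\zeta_1$ is rational, contrary to (A).

Second, $\dim_{\mathbb Q}E/\Gamma\le1$. By (12) and (B), $\mathbb R^3=V_1\oplus V_3\oplus U$. Let $\pi$ be the projection onto $V_1$ along $V_3\oplus U$. Modulo $\Gamma$, each element of $E$ equals some $v_1\in V_1$ of the form $v_3+u+q$, with $v_3\in V_3$, $u\in U$ and $q\in\mathbb Q^3$. Then $v_1=\pi(q)$. So $E/\Gamma$ lies in the image of the $\mathbb Q$-linear map $q\mapsto\pi(q)+\Gamma$ on $\mathbb Q^3$. This map vanishes on the rational vectors of both $V_1$ and $V_3$, so it has rank at most one. The claim follows.

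By the claim and (C), $\theta_2\in\mathbb Q\theta_4+\Gamma\subseteq V_2+\Gamma$. Choose $u\in U$ with $\theta_2+u\in V_2+\mathbb Q^3$. For a small rational $\varepsilon>0$, the point $\zeta_2+\varepsilon u$ lies between $\zeta_1$ and $\zeta_3$, and hence in $C(e_4)$. Adding $\varepsilon(e_2,\theta_2)$ gives

$$\big(e_4+\varepsilon e_2,\ \zeta_2+\varepsilon(\theta_2+u)\big)\in C.$$

The second component lies in $V_2+\mathbb Q^3$. This is impossible, because $V_2$ blocks the index 2. □

These lemmas give the exact number for the integer predicate.

**Theorem 3** Let $1\le m<n$ and $d\ge4$, for example $F=\mathbb Q(\sqrt[4]2)$ or $F=\mathbb R$. Then

$$g_F(S)=\min\{n-m+1,\ 4\},$$

and the minimum is attained by a sharp representation with $O(n^2)$ constraints. No representation over any subfield of $\mathbb R$ uses fewer general integer variables.

**Proof:** For the upper bound, use Lemma 8(b) if $s\le2$, and Lemma 8(a) otherwise.

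For the lower bound, let $n'=\min\{s+1,4\}$. In any representation of $S$, fix $m-1$ of the $x_i$ at $k$, and another $s+1-n'$ of them at $k+1$. What remains represents $at\_least_1$ on $n'$ variables, with the same auxiliary variables. Lemma 10 gives $g\ge n'$. □

## 5. Conclusion

Once irrational coefficients are allowed, differing recession directions cost only a fixed number of general integer variables. Five suffice for every finite union of polyhedra, and the continuous *at_least* predicate on three variables needs all five. The integer predicate of [13] needs exactly $\min\{n-m+1,4\}$, and its closed convex hull can be retained as the projection of the relaxation.

These results concern exact representability and are not a numerical method. The rational coefficients in Lemma 3 have $O(p)$ bits, and by Theorem 2 the constant $\alpha$ cannot be rounded to a rational number. We have not minimized the number of 0-1 variables. For the integer predicate, we have not determined $g_F(S)$ in general over quadratic fields, nor over cubic fields when $n-m=2$.
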